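# Evaluations and random bits in convex binary optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case complexity of minimizing a convex functional over the measurable subsets of an atomless probability space when its derivative is known only to be $L$-Lipschitz with respect to the $L^1$ norm. The least expected error that can be guaranteed with $T$ local evaluations and $b$ random bits is, up to absolute constants, $L/T^2+L/(T+b)$. Deterministic methods therefore need order $L/\varepsilon$ evaluations to return an $\varepsilon$-optimal set. This holds even if they may evaluate relaxed controls and are given a solution of the relaxation. The binary trust-region steepest descent method of Hahn, Leyffer and Sager attains this order from a suitable starting set. Randomized methods need only order $\sqrt{L/\varepsilon}$ evaluations, but any improvement on the deterministic order costs order $L/\varepsilon$ random bits. For convex objectives with an $L$-Lipschitz $p$th derivative, the optimal deterministic error is of order $L/T^p$.

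**Keywords** Binary optimal control · Oracle complexity · Trust-region methods · Randomized rounding

**Mathematics Subject Classification** 49M05 · 90C10 · 90C48 · 90C60

## 1 Introduction

This paper concerns the problem

$$\inf_{U\in\Sigma}\ \mathcal J(U),\qquad \mathcal J(U):=J(\chi_U), \tag{1}$$

where $(\Omega,\Sigma,\mu)$ is an atomless probability space and $J\colon L^1(\Omega)\to\mathbb R$ is convex with a Lipschitz continuous derivative. An example is the control problem

$$\inf_{y,w}\ \Psi(y(1))\quad\text{s.t.}\quad \dot y(t)=a(t)\big(w(t)-\tfrac12\big),\quad y(0)=0,\quad w(t)\in\{0,1\}, \tag{2}$$

with a bounded vector-valued function $a$ and a smooth convex cost $\Psi$. For $\Omega=[0,1]$, all of our hard instances have this form.

Hahn, Leyffer and Sager [10] treat (1), without convexity, by a trust-region method whose steps are measurable sets. We refer to it as BTR. Their proof gives $\varepsilon$-stationarity after $O(\varepsilon^{-2})$ iterations, and they suggest carrying more of nonlinear programming, including higher-order methods, over to measure spaces. Under an additional compactness assumption, Manns et al. [15] show that BTR approaches stationary points of the relaxation, in which $w$ takes values in $[0,1]$. The main alternative is to solve the relaxation and then round on a grid [11, 18]. An a priori choice of that grid requires a modulus of weak continuity of $J$, which the hypotheses of [10] do not supply.

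Under these hypotheses and convexity, (1) has no relaxation gap, and an accelerated gradient method solves the relaxation with $O(\varepsilon^{-1/2})$ evaluations. One might therefore expect that BTR can be accelerated as well. We show that this is possible only with randomization, and we determine how much of it is needed.

The lower bounds known to us do not decide this question. The bound of Guzmán and Nemirovski [9] for the cube has order $1/T$ up to a logarithm. It concerns the weaker assumption of smoothness in the maximum norm, under which the relaxation is itself hard. The bounds for randomized and parallel methods in [5, 8] also concern continuous problems. Basu et al. [2] prove exponential bounds for mixed-integer convex problems with finitely many integer variables, in a setting where the relaxation need not be exact. Large gaps between deterministic and randomized methods are known for nonsmooth nonconvex problems [12]. Our objectives are smooth and convex, and the gap comes only from the requirement that the answer be a set.

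**Contribution** Let $J$ be convex with an $L$-Lipschitz derivative. We prove that the minimax expected error of a set computed from $T$ local evaluations and $b$ random bits is

$$\Theta\Big(\frac{L}{T^2}+\frac{L}{T+b}\Big) \tag{3}$$

(Theorem 5). The first term is the cost of the relaxation. The second is the cost of rounding, for which one random bit is worth as much as one evaluation, up to a constant factor.

Our main result is the lower bound for the second term (Theorem 1). Given any $2^b$ deterministic methods, it provides one objective on which all of them are slow. The methods may evaluate derivatives of every order anywhere in $L^1$, and the relaxed minimizer is always the constant $1/2$. The theorem also covers objectives with an $L$-Lipschitz $p$th derivative, where it gives the sharp deterministic rate $L/T^p$.

On the algorithmic side, BTR from a suitable starting set matches the deterministic bound for $p=1$, both for the objective error and for the instationarity measure of [10] (Theorem 3). We also give a randomized method that evaluates only sets and has expected error $O(L/T^2)$ (Theorem 4). The upper bounds and the lower bound for the first term of (3) adapt known techniques, which we credit where they are used.

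These are worst-case statements about the number of evaluations. The hard instance depends on the method and its budget, and the results do not exclude faster deterministic methods that exploit further structure of a given problem.

**Outline** Section 2 fixes the model and proves a rounding estimate. Section 3 contains the lower bounds and Sect. 4 the matching algorithms. Section 5 lists open questions.

## 2 Preliminaries and notation

We write $[n]=\{1,\dots,n\}$ and $\langle g,w\rangle=\int gw\,\mathrm d\mu$. The set of relaxed controls is $K=\{w\in L^1(\Omega)\mid 0\le w\le1\}$. Derivatives are measured in the operator norm induced by $\|\cdot\|_1$, and $\nabla J(w)\in L^\infty(\Omega)$ represents $DJ(w)$.

**Assumption 1** For given $p\in\mathbb N$ and $L>0$:

1. $(\Omega,\Sigma,\mu)$ is atomless and $\mu(\Omega)=1$;
2. $J\colon L^1(\Omega)\to\mathbb R$ is $p$ times Fréchet differentiable;
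3. $\|D^pJ(v)-D^pJ(w)\|\le L\|v-w\|_1$ for all $v,w\in K$;
4. $J$ is convex on $K$.

For $p=1$, the first three items are the setting of [10, Thm. 3] with the vector measure $U\mapsto\chi_U$ and a normalized measure.

Since $K$ is weakly compact in $L^2$, the functional $J$ has a minimizer $u$ on $K$. We put $J^*=J(u)$. The gradient density of [10] is $g_U=(1-2\chi_U)\nabla J(\chi_U)$, and the *instationarity* of $U$ is

$$S(U):=\int|\min\{0,g_U\}|\,\mathrm d\mu=\max_{w\in K}\langle\nabla J(\chi_U),\chi_U-w\rangle\ \ge\ \mathcal J(U)-J^*. \tag{4}$$

For $p=1$ and $w\in K$, the set $U=\{\nabla J(w)<0\}$ minimizes the linearization at $w$ over $K$. Hence

$$\mathcal J(U)\le J(w)+\langle\nabla J(w),u-w\rangle+L/2\le J^*+L/2. \tag{5}$$

A *deterministic method* generates points $w_1,w_2,\ldots\in L^1(\Omega)$, where $w_t$ is an arbitrary function of the germs of $J$ at $w_1,\dots,w_{t-1}$. Thus two objectives that agree near these points produce the same $w_t$. The method may know $p$, $L$ and its budget.

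A *$(T,b)$-method* chooses uniformly among $2^b$ deterministic methods. For each of them, $w_{T+1}$ must be the characteristic function of a set $U$, the output. We define

$$\mathcal E_p(T,b):=\inf_{(T,b)\text{-methods}}\ \sup_{J}\ \mathbb E\big[\mathcal J(U)-J^*\big],$$

where $J$ ranges over all objectives satisfying Assumption 1. Our upper bounds use only derivatives of order at most $p$ at points of $K$.

The next lemma controls independent randomized rounding, an idea due to Raghavan and Thompson [17].

**Lemma 1** *Let Assumption 1 hold with $p=1$. Let $\xi_1,\dots,\xi_m$ be independent discrete random variables, and let $v=\sum_jv_j(\xi_j)$ and $v'=\sum_jv_j'(\xi_j)$ take values in $K$. Suppose that the range of each $v_j$ and each $v_j'$ has $L^1$ diameter at most $\rho$. Then $g=\nabla J(v)$ satisfies*

$$\mathbb E\langle g,v'-\mathbb Ev'\rangle\le\tfrac12Lm\rho^2,\qquad \mathbb EJ(v)\le J(\mathbb Ev)+\tfrac12Lm\rho^2,\qquad \mathbb E\|g-\mathbb Eg\|_2^2\le\tfrac12L^2m\rho^2 .$$

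*Proof* Let $g^{(j)}$ arise from $g$ by replacing $\xi_j$ with an independent copy $\tilde\xi_j$. Then $\|g-g^{(j)}\|_\infty\le L\rho$. Exchanging $\xi_j$ and $\tilde\xi_j$ shows that

$$\mathbb E\langle g,v_j'(\xi_j)-\mathbb Ev_j'(\xi_j)\rangle=\tfrac12\mathbb E\langle g-g^{(j)},v_j'(\xi_j)-v_j'(\tilde\xi_j)\rangle\le\tfrac12L\rho^2 .$$

Summing over $j$ gives the first claim. The second follows with $v'=v$, because $J(v)-J(\mathbb Ev)\le\langle g,v-\mathbb Ev\rangle$. For the third, integrate the Efron–Stein inequality [4, Thm. 3.1],

$$\operatorname{Var}g(x)\le\tfrac12\sum_j\mathbb E\big(g(x)-g^{(j)}(x)\big)^2,$$

over $x\in\Omega$. □

We apply the lemma to the following random step, in which $G_m=\{0,1/m,\dots,1\}$.

> **Procedure 1:** $\mathrm{Mix}(X,z,\gamma,m)$
>
> **Input:** $X\in\Sigma$; $m,\,1/\gamma\in\{1,2,4,\dots\}$; measurable $z\colon\Omega\to G_m$.
>
> 1. Take a partition of $\Omega$, depending only on $m$ and $\gamma$, into sets $C_{j,i}$ of measure $\gamma/m$, where $j\in[m]$ and $i\in[1/\gamma]$.
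> 2. For $j\in[m]$, draw $i_j\in[1/\gamma]$ and $q_j\in[m]$ independently and uniformly.
> 3. Return the set $Y$ that agrees with $\{z\ge q_j/m\}$ on $C_{j,i_j}$ for each $j$, and with $X$ elsewhere.

The procedure uses $m\log_2(m/\gamma)$ bits. Its output satisfies $\mu(Y\triangle X)\le\gamma$ and $\mathbb E\chi_Y=(1-\gamma)\chi_X+\gamma z$. Lemma 1 applies to $\chi_Y$ with $\xi_j=(i_j,q_j)$ and $\rho=2\gamma/m$.

**Corollary 1** *Let Assumption 1 hold, let $X\in\Sigma$, and let $1/\gamma\in\{1,2,4,\dots\}$. Then*

$$\inf\{\mathcal J(U)\mid\mu(U\triangle X)\le\gamma\}\le(1-\gamma)\mathcal J(X)+\gamma J^* .$$

*In particular, the optimal value of (1) is $J^*$.*

*Proof* For every $p$, the gradient is Lipschitz on the bounded convex set $K$ with some constant $L'$. Round $u$ pointwise to $z\colon\Omega\to G_m$. By Lemma 1, some output $Y$ of Procedure 1 has

$$\mathcal J(Y)\le(1-\gamma)\mathcal J(X)+\gamma J(z)+2L'\gamma^2/m .$$

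Let $m\to\infty$. The last claim is the case $\gamma=1$. □

## 3 Lower bounds

As in the classical resisting-oracle arguments [9, 16], the hard objective is a smoothed maximum that grows by one piece in each round. Section 3.1 constructs a smoothing whose derivative bounds do not depend on the number of pieces. Section 3.2 selects pieces that resist many methods at once and proves the main theorem. Section 3.3 treats the term $L/T^2$.

### 3.1 A smooth maximum with priorities

For $V\in\Sigma$ define the affine function $\ell_V(w)=\langle2\chi_V-1,\,w-\tfrac12\rangle$. It satisfies

$$\ell_V(\tfrac12)=0,\qquad \ell_V(\chi_V)=\tfrac12 . \tag{6}$$

Fix $\lambda>0$. A *layer* is a function

$$f=\ln\sum_Va_V\,e^{\lambda\ell_V},$$

where the sum is finite and nonempty and all $a_V>0$. Its *mass* is $\operatorname{mass}(f)=\sum_Va_V=e^{f(1/2)}$.

Layers are convex and smooth. The derivative $D^kf(w)[h_1,\dots,h_k]$ is $\lambda^k$ times the joint cumulant of the variables $\langle2\chi_V-1,h_i\rangle$, where $V$ has probability proportional to $a_Ve^{\lambda\ell_V(w)}$. These variables are bounded by $\|h_i\|_1$. Therefore

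$$\|D^kf(w)\|\le\alpha_k\lambda^k\qquad\forall w\in L^1(\Omega),\ k\ge1, \tag{7}$$

where $\alpha_k$ depends only on $k$ and $\alpha_1=\alpha_2=1$.

Fix a smooth function $\vartheta\colon\mathbb R\to\mathbb R$ with $\vartheta=0$ on $(-\infty,0]$, $0\le\vartheta'\le1$ everywhere, and $\vartheta'=1$ on $[1,\infty)$. Define

$$\phi(t)=\int_0^t\big(1-e^{-\vartheta(s)}\big)\,\mathrm ds,\qquad x\triangleright y=x+\phi(y-x).$$

For layers $f_1,f_2,\dots$, put $H_0=0$ and

$$H_r=0\triangleright\Big(f_1\triangleright\big(f_2\triangleright(\cdots\triangleright f_r)\big)\Big).$$

**Lemma 2** *There are constants $B_k$, depending only on $k$ and with $B_2=5$, such that the following hold for all $\lambda>0$, all $r\in\mathbb N$ and all layers $f_1,\dots,f_r$.*

1. *$H_r$ is convex and smooth, and $\|D^kH_r\|\le B_k\lambda^k$ on $L^1(\Omega)$ for all $k\ge1$.*
2. *$\max\{0,\max_if_i-2r\}\le H_r\le\max\{0,\max_if_i\}$.*
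3. *If $i\in[r]$ and $f_j(w)<f_i(w)$ for all $i<j\le r$, then $H_r=H_i$ near $w$.*

*Proof* The function $\phi$ is convex and nonnegative, vanishes on $(-\infty,0]$, and has $0\le\phi'<1$. For $t\ge0$ we have $0\le t-\phi(t)\le\int_0^\infty e^{-\vartheta}\le2$. Thus $x\triangleright y$ is jointly convex, is nondecreasing in each argument, equals $x$ if $y\le x$, and satisfies

$$\max\{x,y-2\}\le x\triangleright y\le\max\{x,y\}.$$

This proves convexity and item 2. In item 3 with $i<r$, the tail $f_{i+1}\triangleright(\cdots\triangleright f_r)$ is at most $\max_{j>i}f_j$. It is therefore below $f_i$ near $w$ and can be dropped there.

It remains to bound the derivatives. Since $1-\phi'=e^{-\vartheta}$ and all derivatives of $\vartheta$ of positive order are bounded, there are constants $\eta_k$ with $\eta_2=1$ and

$$|\phi^{(k)}|\le\eta_k(1-\phi')\qquad\forall k\ge2 .$$

Define recursively

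$$B_k=\alpha_k+\sum_P\eta_{|P|}\prod_{A\in P}\big(\alpha_{|A|}+B_{|A|}\big),$$

where $P$ runs over the partitions of $[k]$ into at least two blocks. Then $B_1=1$ and $B_2=5$.

Suppose that $f$ satisfies (7) and that $\|D^kh\|\le B_k\lambda^k$ for all $k$. Faà di Bruno's formula gives

$$D^k(f\triangleright h)=(1-\phi')D^kf+\phi'D^kh+\sum_P\phi^{(|P|)}\prod_{A\in P}D^{|A|}(h-f).$$

Here the derivatives of $\phi$ are taken at $h-f$, and each factor acts on the directions indexed by its block. The first and last terms together have norm at most $(1-\phi')B_k\lambda^k$. The middle term has norm at most $\phi'B_k\lambda^k$. So $f\triangleright h$ obeys the same bounds as $h$, and item 1 follows by induction from the innermost layer outward. □

### 3.2 The cost of rounding

By (6), the layer $\lambda\ell_U$ is large at $\chi_U$ and zero at $1/2$. We can thus penalize any set that a method proposes. The difficulty is that a new layer may change answers already given to other methods.

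One could prevent this by lowering each layer by about $b$ relative to its predecessor, but that yields only a bound of order $L/(Tb)$. We instead allow some answers to change, and choose the layers so that this is rare. The tool is the optimality condition of a log-optimal portfolio, which we borrow from Bell and Cover [3].

**Lemma 3** *Let $v_1,\dots,v_N\in L^1(\Omega)$ and $\pi_1,\dots,\pi_N>0$. There is a layer $f$ of any prescribed positive mass such that every layer $f'$ satisfies*

$$\sum_{s=1}^N\pi_s\,e^{f'(v_s)-f(v_s)}\le\frac{\operatorname{mass}(f')}{\operatorname{mass}(f)}\sum_{s=1}^N\pi_s . \tag{8}$$

*Proof* By adding constants, we may assume that both masses are 1. Lyapunov's theorem [14] states that a finite atomless $\mathbb R^N$-valued measure has compact convex range. We apply it to $V\mapsto\big(\int_V(v_s-\tfrac12)\,\mathrm d\mu\big)_s$. It follows that the vectors $(e^{\lambda\ell_V(v_s)})_s$, $V\in\Sigma$, form a compact subset of $(0,\infty)^N$.

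The convex hull $Z$ of this set is compact and consists exactly of the vectors $(e^{f(v_s)})_s$ for layers $f$ of mass 1. Let $z$ maximize $\sum_s\pi_s\ln z_s$ over $Z$. The first-order condition $\sum_s\pi_s(z_s'-z_s)/z_s\le0$ for all $z'\in Z$ is (8). □

**Theorem 1** *Let $(\Omega,\Sigma,\mu)$ be an atomless probability space, let $p,n\in\mathbb N$, $b\in\mathbb N_0$ and $L>0$, and put $R=2n+b$. For any $2^b$ deterministic methods there is a smooth convex $J\ge0$ that satisfies Assumption 1, has $J(1/2)=0$, and has the following property. Whenever $\chi_U$ is among the first $n$ points that one of the methods generates on $J$,*

$$S(U)\ \ge\ \mathcal J(U)-J^*\ \ge\ \frac{L}{4B_{p+1}(20R)^p}.$$

*For $p=1$, the right-hand side is $L/(400R)$.*

*Proof* Let $\lambda=20R$ and $\tau=L/(B_{p+1}\lambda^{p+1})$. By Lemma 2, every function $\tau H_r$ satisfies Assumption 1. Index the methods by $s\in[2^b]$.

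*Construction.* In rounds $r=1,\dots,R$ we define a layer $f_r$, points $v_{s,r}$, and sets $I_{s,r}\subseteq[r]$, starting from $I_{s,0}=\emptyset$. The set $I_{s,r}$ records the rounds whose answers to method $s$ still stand. Put

$$\pi_{s,r}=4^{-|I_{s,r}|},\qquad\Phi_r=\sum_s\pi_{s,r}.$$

Round $r$ has three steps.

1. Let $v_{s,r}$ be point number $|I_{s,r-1}|+1$ of method $s$ on the objective $\tau H_{r-1}$.
2. Let $f_r$ be the layer of mass $10^{-r}$ that Lemma 3 gives for the points $v_{s,r}$ and the weights $\pi_{s,r-1}$.
3. Call $i\in I_{s,r-1}$ *overtaken* if $f_r(v_{s,i})\ge f_i(v_{s,i})$. If no element is overtaken, put $I_{s,r}=I_{s,r-1}\cup\{r\}$. Otherwise let $i$ be the smallest overtaken element and put $I_{s,r}=\{j\in I_{s,r-1}\mid j<i\}$.

An index $i$ can enter only in round $i$, and it is removed whenever a smaller index is removed. Consequently,

$$\{j\in I_{s,r}\mid j<i\}=I_{s,i-1}\qquad\forall i\in I_{s,r}. \tag{9}$$

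*Consistency.* We claim that the points $v_{s,i}$, $i\in I_{s,r}$, taken in increasing order of $i$, are the first $|I_{s,r}|$ points of method $s$ on $\tau H_r$. This is vacuous for $r=0$. Assume it for $r-1$.

If $i\in I_{s,r}\cap I_{s,r-1}$, then $i$ has never been overtaken, so $f_j(v_{s,i})<f_i(v_{s,i})$ for $i<j\le r$. By item 3 of Lemma 2, $H_r=H_i=H_{r-1}$ near $v_{s,i}$. These retained indices form an initial segment of $I_{s,r-1}$. Hence method $s$ generates the same points on $\tau H_r$ as on $\tau H_{r-1}$, up to and including the first point after this segment. If nothing was overtaken, that further point is $v_{s,r}$. This proves the claim.

*Progress.* For $i<r$, apply (8) to the layer $f_i$ with $f'=f_r$. This gives

$$\sum_{s\,:\,f_r(v_{s,i})\ge f_i(v_{s,i})}\pi_{s,i-1}\le10^{i-r}\Phi_{i-1}.$$

If nothing is overtaken for $s$ in round $r$, then $\pi_{s,r}=\pi_{s,r-1}/4$. If $i$ is the smallest overtaken element, then $\pi_{s,r}=\pi_{s,i-1}$ by (9). Therefore

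$$\Phi_r\le\tfrac14\Phi_{r-1}+\sum_{i=1}^{r-1}10^{i-r}\Phi_{i-1}.$$

We have $\Phi_0=2^b$ and $\frac12+\sum_{k\ge1}10^{-k}2^{k+1}=1$. Induction now yields

$$\Phi_r\le2^{b-r}. \tag{10}$$

In particular, $4^{-|I_{s,R}|}\le2^{b-R}=4^{-n}$. Thus $|I_{s,R}|\ge n$ for every $s$.

*Values.* Let $J=\tau H_R$. Since $f_r(1/2)=-r\ln10<0$ for all $r$, item 2 of Lemma 2 gives $J(1/2)=0=J^*$.

Let $\chi_U$ be point number $t\le n$ of method $s$ on $J$. By consistency, $\chi_U=v_{s,i}$ for the $t$th smallest element $i$ of $I_{s,R}$. By (9), $\pi_{s,i-1}=4^{-(t-1)}\ge4^{-n}$. Apply (8) to $f_i$ with the layer $f'=\lambda\ell_U$ of mass 1, and keep only the term with index $s$. With (6) and (10), we obtain

$$4^{-n}\,e^{\lambda/2-f_i(\chi_U)}\le10^i\,\Phi_{i-1}\le10^R\,2^b .$$

Hence $f_i(\chi_U)\ge\lambda/2-R\ln20\ge7R$. Item 2 of Lemma 2 gives

$$\mathcal J(U)\ge5R\tau=\frac{L}{4B_{p+1}\lambda^p}.$$

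The bound on $S(U)$ follows from (4). □

The objective $J$ is a smooth convex function of finitely many functionals $\ell_V$. For $\Omega=[0,1]$ it is an instance of (2) in which the entries of $a$ are the functions $2\chi_V-1$. In particular, it is weakly continuous. The optimal value is also attained by a set: take half of each atom of the finite algebra generated by the sets $V$.

The obstruction persists after discretization. Let $p=1$, and suppose that all points generated by the methods are constant on the cells of a partition into $M\ge400R$ cells of equal measure. We may then restrict all layers to unions $V$ of cells. Compactness in Lemma 3 is now trivial, and the rest of the proof is unchanged. Lemma 1, applied to a uniformly random union of cells, shows that some union has objective value at most $L/(2M)$. Every binary point among the first $n$ therefore misses the optimum of the discretized problem by at least $L/(800R)$.

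### 3.3 The cost of the relaxation

The remaining bound uses the standard device of hiding nearly orthogonal directions; see [5, 8, 16]. We include the proof because we need smoothness in the $L^1$ norm.

**Theorem 2** *Let $(\Omega,\Sigma,\mu)$ be an atomless probability space, $n\in\mathbb N$ and $L>0$. For any finite family of deterministic methods there is a $J$ satisfying Assumption 1 with $p=1$ such that each of the first $n$ points $w$ of each method has $J(w)-J^*\ge L/(2000n^2)$.*

*Proof* Put $\lambda=20n^{3/2}$ and $\tau=L/(5\lambda^2)$. Take an infinite sequence of independent sets of measure $1/2$. The associated functions $2\chi_V-1$ are orthonormal and uniformly bounded. Since $L^2$ is dense in $L^1$, we have $\ell_V(w)\to0$ along the sequence for each $w\in L^1(\Omega)$.

In round $r\in[n]$, let $v_{s,r}$ be the $r$th point of method $s$ on $\tau H_{r-1}$. Choose an unused member $V_r$ of the sequence with $\lambda|\ell_{V_r}(v_{s,i})|<1/2$ for all $s$ and all $i\le r$. Put $f_r=\lambda\ell_{V_r}+5n-r$. For $j>i$,

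$$f_j(v_{s,i})<5n-i-\tfrac12<f_i(v_{s,i}).$$

By item 3 of Lemma 2 and induction, $v_{s,1},\dots,v_{s,n}$ are the first $n$ points of method $s$ on $J=\tau H_n$. By item 2, $H_n(v_{s,i})\ge2n-\frac12\ge n$.

Let $\zeta=\sum_r(2\chi_{V_r}-1)$ and $w^\circ=\chi_{\{\zeta<0\}}$. Since $\|\zeta\|_2^2=n$ and $\|\zeta\|_4^4\le3n^2$, Hölder's inequality gives $\|\zeta\|_1\ge\sqrt{n/3}$. By symmetry,

$$\ell_{V_r}(w^\circ)=-\frac{\|\zeta\|_1}{2n}\le-\frac1{4\sqrt n}\qquad\forall r\in[n].$$

Thus $f_r(w^\circ)<0$ for all $r$, so $J^*=0$. Finally, $\tau n=L/(2000n^2)$. □

## 4 Algorithms

Section 4.1 shows that trust-region methods attain the deterministic lower bounds. Section 4.2 gives an accelerated randomized method with set-valued iterates. Section 4.3 completes the proof of (3).

### 4.1 Deterministic trust-region methods

We recall what we need about BTR [10, Algorithm 2, Lemmas 4 and 9]. Its parameters include a tolerance $\varepsilon$, an initial radius $\Delta_0$, and numbers $\sigma_1,\omega\in(0,1)$ with $\omega<(3-3\sigma_1)/(3-2\sigma_1)$. Iteration $i$ has a radius $\Delta_i\le1$ and proceeds as follows.

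- It computes $\tilde g_i$ with $\|\tilde g_i-g_{U_i}\|_1\le\omega\varepsilon\Delta_i/3$.
- It stops if $\tilde S_i:=\int|\min\{0,\tilde g_i\}|\,\mathrm d\mu<(1-\omega/3)\varepsilon$, in which case $S(U_i)<\varepsilon$.
- Otherwise it finds $D_i$ with $\mu(D_i)\le\Delta_i$ and predicted decrease $P_i=-\int_{D_i}\tilde g_i\,\mathrm d\mu\ge\Delta_i(\tilde S_i-\omega\varepsilon/3)$.
- If the actual decrease is at least $\sigma_1P_i$, it moves to $U_i\triangle D_i$ and multiplies the radius by a factor in $[1,2]$. If not, it halves the radius.

The following analysis is modeled on that of the conditional gradient method [7].

**Theorem 3** *Let Assumption 1 hold with $p=1$, let $0<\varepsilon\le L$, and start BTR at $U_0=\{\nabla J(0)<0\}$. Then BTR stops after $O(L/\varepsilon)$ iterations at a set $U$ with $\mathcal J(U)-J^*\le S(U)<\varepsilon$. The constant depends only on $\sigma_1$, $\omega$ and $\Delta_0$.*

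*Proof* Put $h_i=\mathcal J(U_i)-J^*$ and $e_i=\max\{\varepsilon,h_i\}$. Both sequences are nonincreasing, and $e_0\le L$ by (5). Let $\theta=1-2\omega/3$ and $\kappa=(1-\sigma_1)\theta-\omega/3$. The restriction on $\omega$ says that $\kappa>0$.

Suppose that iteration $i$ does not stop. Then $\tilde S_i\ge\varepsilon-\omega\varepsilon/3$, and (4) gives $\tilde S_i\ge h_i-\omega\varepsilon/3$. Hence $P_i\ge\theta e_i\Delta_i$. The actual decrease is at least $P_i-\omega\varepsilon\Delta_i/3-L\Delta_i^2/2$, so the step is accepted whenever $\Delta_i\le2\kappa e_i/L$. By induction,

$$\Delta_i\ge\min\{\Delta_0,\kappa e_i/L\}.$$

An accepted step lowers $h_i$ by at least $\sigma_1\theta e_i\Delta_i$. Since $0\le h_i\le e_i$, the number of accepted steps with $2^k\varepsilon\le e_i<2^{k+1}\varepsilon$ is at most

$$\frac2{\sigma_1\theta}\Big(\frac1{\Delta_0}+\frac L{\kappa2^k\varepsilon}\Big).$$

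The sum over $0\le k\le\log_2(L/\varepsilon)$ is $O(L/\varepsilon)$. By the lower bound on $\Delta_i$, rejected steps outnumber accepted steps by at most $\log_2(L/(\kappa\varepsilon))$. □

For general $p$, we use a set-valued version of the contracting-point scheme of Doikov and Nesterov [6]. We count only evaluations and make no claim about the cost of its subproblems for $p\ge2$.

**Lemma 4** *For all $p,T\in\mathbb N$,*

$$\mathcal E_p(T,0)\le\frac{3(2p+2)^{p+1}}{(p+1)!}\cdot\frac L{T^p}.$$

*Proof* Let $U_0=\emptyset$. For $t\in[T]$, let $\gamma_t$ be the smallest integer power of two with $\gamma_t\ge(p+1)/(t+p)$, and put $\delta_t=L\gamma_t^{p+1}/(p+1)!$. On the trust region $\mu(U\triangle U_{t-1})\le\gamma_t$, the Taylor polynomial of degree $p$ at $\chi_{U_{t-1}}$ differs from $\mathcal J$ by at most $\delta_t$. Let $U_t$ minimize this polynomial over the trust region to within $\delta_t$. By Corollary 1, $h_t=\mathcal J(U_t)-J^*$ satisfies

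$$h_t\le(1-\gamma_t)h_{t-1}+3\delta_t .$$

With $A_t=t(t+1)\cdots(t+p)$, we have $A_t(1-\gamma_t)\le A_{t-1}$ and $A_t\gamma_t^{p+1}\le(2p+2)^{p+1}$. Multiply the recursion by $A_t$, sum over $t$, and use $A_0=0$ and $A_T\ge T^{p+1}$. □

### 4.2 Acceleration with set-valued iterates

We take the accelerated scheme of Auslender and Teboulle [1] and replace its two convex combinations by Procedure 1. The gradient noise is handled as in Lan [13].

> **Algorithm 2:** Accelerated descent with random set-valued steps
>
> **Input:** $T\in\mathbb N$, $L>0$.
>
> Let $m$ be the power of two with $T<m\le2T$. Put $X_0=\emptyset$ and $z_0=1/2$. For $t=1,\dots,T$:
>
> 1. Let $\gamma_t$ be the smallest integer power of two with $\gamma_t\ge2/(t+1)$, and put $\beta_t=32L/(t(t+1))$.
> 2. Put $Y_t=\mathrm{Mix}(X_{t-1},z_{t-1},\gamma_t,m)$ and $g_t=\nabla J(\chi_{Y_t})$.
> 3. Obtain $z_t$ by rounding $z_{t-1}-\gamma_tg_t/\beta_t$ pointwise to the nearest element of $G_m$, with ties rounded down.
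> 4. Put $X_t=\mathrm{Mix}(X_{t-1},z_t,\gamma_t,m)$, using fresh random bits.
>
> **Output:** $X_T$.

**Theorem 4** *Let Assumption 1 hold with $p=1$. Algorithm 2 evaluates the gradient at $T$ sets, uses at most $8T^2\log_2(2T)$ random bits, and satisfies*

$$\mathbb E\,\mathcal J(X_T)-J^*\le84L/T^2 .$$

*Proof* There are $2T$ calls of Procedure 1, and each uses at most $2T\log_2(2T^2)$ bits.

Fix $t$ and condition on the earlier iterations. Write $X,z,Y,g,\gamma,\beta$ for $X_{t-1},z_{t-1},Y_t,g_t,\gamma_t,\beta_t$, and put $\bar g=\mathbb Eg$. The linearization $A(w)=\mathcal J(Y)+\langle g,w-\chi_Y\rangle$ is a minorant of $J$ on $K$.

Let $z'\colon\Omega\to G_m$ be deterministic. Let $Y'$ be the output of $\mathrm{Mix}(X,z',\gamma,m)$ for the same random numbers that produced $Y$, and put $y'=\mathbb E\chi_{Y'}=(1-\gamma)\chi_X+\gamma z'$. Then

$$\begin{aligned}\mathcal J(Y')&\le A(y')+\langle g,\chi_{Y'}-y'\rangle+\tfrac L2\mu(Y\triangle Y')^2,\\ A(y')&\le(1-\gamma)\mathcal J(X)+\gamma J^*+\gamma\langle g,z'-u\rangle .\end{aligned}$$

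By Lemma 1, $\mathbb E\langle g,\chi_{Y'}-y'\rangle\le2L\gamma^2/m$. The quantity $\mu(Y\triangle Y')$ has mean $\gamma\|z'-z\|_1$ and is a sum of $m$ independent variables in $[0,\gamma/m]$. Its second moment is thus at most $\gamma^2\|z'-z\|_2^2+\gamma^2/m$. Altogether,

$$\mathbb E\,\mathcal J(Y')-J^*\le(1-\gamma)(\mathcal J(X)-J^*)+\gamma\langle\bar g,z'-u\rangle+\frac{L\gamma^2}2\|z'-z\|_2^2+\frac{3L\gamma^2}m. \tag{11}$$

This holds for every $z'$. Because step 4 uses fresh bits, the right-hand side at $z'=z_t$ bounds the conditional expectation of $\mathcal J(X_t)-J^*$ given $z_t$.

Next we replace $\bar g$ by $g$. Since $\mathbb E\langle\bar g-g,z-u\rangle=0$, Young's inequality and Lemma 1 give

$$\gamma\,\mathbb E\langle\bar g-g,z_t-u\rangle\le\frac{\mathbb E\|g-\bar g\|_2^2}{2L}+\frac{L\gamma^2}2\mathbb E\|z_t-z\|_2^2\le\frac{L\gamma^2}m+\frac{L\gamma^2}2\mathbb E\|z_t-z\|_2^2 . \tag{12}$$

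With $a=z-\gamma g/\beta$, we have $(a-z_t)(u-z_t)\le1/(2m)$ pointwise. Indeed, $|a-z_t|\le1/(2m)$ where $a\in[0,1]$, and the product is nonpositive elsewhere. It follows that

$$\gamma\langle g,z_t-u\rangle\le\frac\beta2\Big(\|z-u\|_2^2-\|z_t-u\|_2^2-\|z_t-z\|_2^2+\frac1m\Big). \tag{13}$$

We have $\gamma^2\le16/(t(t+1))$, so $L\gamma^2\le\beta/2$. The terms in $\|z_t-z\|_2^2$ in (11)–(13) therefore have a nonpositive sum.

Take full expectations and write $h_t=\mathbb E\,\mathcal J(X_t)-J^*$ and $d_t=\mathbb E\|z_t-u\|_2^2$. Using $1-\gamma\le(t-1)/(t+1)$, we obtain

$$t(t+1)h_t\le(t-1)t\,h_{t-1}+16L(d_{t-1}-d_t)+80L/m .$$

Summing over $t$, with $d_0\le1/4$ and $m>T$, gives $T(T+1)h_T\le84L$. □

If both calls of Procedure 1 are replaced by the corresponding convex combinations, the iterates lie in $K$ and the method is deterministic. Inequalities (11)–(13) still hold, with $\bar g=g$. Hence $T$ gradient evaluations and no random bits yield $w\in K$ with

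$$J(w)-J^*\le84L/T^2. \tag{14}$$

### 4.3 The minimax error

When relaxed controls may be evaluated, it suffices to round once. This removes the logarithm from the number of bits.

**Lemma 5** *For $T\ge1$ and $b\ge4$, we have $\mathcal E_1(T,b)\le84L/T^2+6L/b$.*

*Proof* Compute $w$ as in (14) and expand it in binary digits, $w=\sum_{k\ge1}2^{-k}\chi_{W_k}$ with $W_k\in\Sigma$. Put $m=\lfloor b/4\rfloor\ge b/8$, and partition $\Omega$ into sets $C_1,\dots,C_m$ of equal measure.

In an infinite sequence of fair bits, the waiting times $k_1,k_2,\dots$ between successive ones are independent with $\mathbb P(k_j=k)=2^{-k}$. The set $U=\bigcup_{j\in[m]}(C_j\cap W_{k_j})$ has $\mathbb E\chi_U=w$. Lemma 1 with $\rho=1/m$ gives $\mathbb E\,\mathcal J(U)\le J(w)+4L/b$.

The first $b$ bits determine $U$ unless they contain fewer than $m$ ones. By Chebyshev's inequality, this exception has probability at most $4/b$. If it occurs, return the set from (5) for any gradient already computed. Since errors are nonnegative, this adds at most $2L/b$ to the expected error. □

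**Theorem 5** *Let $(\Omega,\Sigma,\mu)$ be an atomless probability space. There are absolute constants $c,C>0$ such that, for all $L>0$, $T\in\mathbb N$ and $b\in\mathbb N_0$,*

$$c\Big(\frac L{T^2}+\frac L{T+b}\Big)\le\mathcal E_1(T,b)\le C\Big(\frac L{T^2}+\frac L{T+b}\Big).$$

*For every $p\in\mathbb N$ there are constants $c_p,C_p>0$, depending only on $p$, such that*

$$c_p\,\frac L{T^p}\le\mathcal E_p(T,0)\le C_p\,\frac L{T^p}.$$

*Proof* Theorems 1 and 2 with $n=T+1$ give

$$\mathcal E_1(T,b)\ge\max\Big\{\frac L{1600(T+b)},\ \frac L{8000T^2}\Big\}.$$

If $b\le\max\{T,3\}$, then $T+b\le4T$, and Lemma 4 gives the upper bound. Otherwise $b\ge4$ and $1/b\le2/(T+b)$, and Lemma 5 gives it. The second statement follows from Theorem 1 with $b=0$ and from Lemma 4. □

## 5 Conclusions and outlook

For convex objectives under the smoothness hypothesis of [10], no deterministic method improves on the worst-case order of a suitably started BTR. This covers momentum, quasi-Newton models, and methods that solve the relaxation and then round. Higher-order models help deterministically when a bound on higher derivatives is available, and the optimal error is then of order $L/T^p$. Randomization recovers the accelerated first-order rate, and order $L/\varepsilon$ random bits are necessary and sufficient for it.

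Three questions remain open.

- If only sets may be evaluated, Algorithm 2 uses a logarithmic factor more bits than Theorem 1 requires. We do not know whether this factor is necessary.
- For $p\ge2$, and for the instationarity in place of the objective error, Theorem 1 gives lower bounds for every $b$. We have not determined the full trade-off in these cases.
- Our hard instances oscillate on the same scale as the points that a method generates. It would be useful to know how (3) changes when a modulus of weak continuity is given and the number of switches is limited.
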